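# Private Partitions for Every VC Class: Pure Differential Privacy with Optimal Dependence on the Universe

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the size of the data universe $\mathcal U$ contributes to the error of counting queries under pure differential privacy. For intervals and rectangles, Dwork, Naor, Reingold and Rothblum showed that it contributes one additive logarithmic term. We prove this for *every* query class of bounded VC dimension. Up to constant factors in the parameters, the optimal error on $n$ items is $\log|\mathcal U|/\varepsilon$ plus the optimal error on the hardest sub-universe of size $\mathrm{poly}(n)$. Consequently, in the number of items needed for error $\alpha n$, the term $\log|\mathcal U|$ multiplies only $1/\alpha$, where earlier general bounds had $1/\alpha^2$ or $1/\alpha^3$. For halfspaces, balls and all other semialgebraic ranges of constant complexity, the reduction runs in time $\mathrm{poly}(n,\log|\mathcal U|)$.

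These results rest on a private partition mechanism that needs no order or geometry on the universe. It outputs a number of cells that is independent of $|\mathcal U|$, such that every query agrees with a union of cells on all but a few data items.

## 1 Introduction

Differential privacy [DMNS06] allows a curator to publish statistics while limiting what can be learned about any one participant. In its pure form it has a cost that non-private statistics does not have: accuracy degrades with the number of values that a data item *could* take. Recording locations to more digits, for example, makes them harder to summarize privately, even if the population is unchanged.

Dwork, Naor, Reingold and Rothblum [DNRR15] isolated this cost for interval queries. They privately cut an ordered universe into a few segments, each holding $O(\log|\mathcal U|/\varepsilon)$ items, and then worked with segments in place of points. The universe is paid for once, additively, at the optimal rate. Cutting each axis separately extends this to rectangles.

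Their mechanism sweeps the universe from left to right, and its accuracy depends on an interval splitting at most two segments. Neither feature is available for halfspaces, for lines over a finite field, or for shortest paths in a graph. We show that neither is needed, and that bounded VC dimension is enough.

**Definition 1.1 (Pure Differential Privacy [DMNS06]).** *A randomized mechanism $\mathcal M$ on $\mathcal U^n$ is* $\varepsilon$-differentially private *($\varepsilon$-DP) if $\Pr[\mathcal M(x)\in E]\le e^{\varepsilon}\Pr[\mathcal M(x')\in E]$ for all events $E$ and all databases $x,x'$ that differ in one row.*

Throughout, $\mathcal U$ is finite with $|\mathcal U|\ge2$, the parameters satisfy $\varepsilon,\alpha\in(0,1]$ and $\beta\in(0,1/2)$, and $\log$ is to base 2.

### 1.1 Differentially Private Query Release: Classes of Bounded VC Dimension

A counting query is a set $q\subseteq\mathcal U$. Its answer $x(q)$ is the number of rows of $x\in\mathcal U^n$ that lie in $q$. For a class $Q$ of queries, let $d\ge 1$ bound its VC dimension. Let $d^*\ge1$ bound its *dual* VC dimension, obtained by exchanging the roles of points and queries. One can always take $d^*<2^{d+1}$ [Ass83]. We write
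$$\hat d=d\log(2dd^*),$$
which is then $O(d^2)$.

Fix the database size $n$. Let $\mathrm{Err}(Q,\varepsilon,\beta)$ be the least error with which an $\varepsilon$-DP mechanism can answer all of $Q$ simultaneously, on every database, with probability at least $1-\beta$. Let $\mathrm{Err}_m(Q,\varepsilon,\beta)$ be the maximum of this quantity over restrictions of $Q$ to sub-universes of at most $m$ points. We say that $Q$ *separates* $\mathcal U$ if no two points lie in exactly the same queries. This can always be arranged by merging points.

Our main result on query release separates the cost of the universe from the rest of the problem.

**Theorem 1.2 (DP Universe Reduction).** *For every class $Q$, and for $m=(2dd^*n/\beta)^{O(dd^*)}$,*
$$\mathrm{Err}(Q,\varepsilon,\beta)\le O\!\left(\frac{\hat d\,\log(|\mathcal U|/\beta)}{\varepsilon}\right)+\mathrm{Err}_m(Q,\varepsilon/2,\beta/2).$$
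*Conversely, if $Q$ separates $\mathcal U$ and $|\mathcal U|\ge 9$, then*
$$\mathrm{Err}(Q,\varepsilon,\beta)\ge\Omega\!\left(\min\left\{n,\frac{\log|\mathcal U|}{\varepsilon}\right\}+\mathrm{Err}_m(Q,\varepsilon,\beta)\right).$$

Suppose that $d$ and $\beta$ are fixed and $n\ge\log|\mathcal U|/\varepsilon$. Then $m=\mathrm{poly}(n)$, and the bounds match for each individual class, up to constant factors in the error and in $\varepsilon,\beta$. In particular, the term $\log|\mathcal U|$ is not multiplied by any growing function of $n$ or $|\mathcal U|$.

For growing $d$, the factor $\hat d$ cannot be replaced by $o(d)$ (Proposition 3.4). For rectangles in $\{1,\dots,D\}^c$, the additive term is within a factor $O(\log c)$ of the $c^2\log D/\varepsilon$ obtained in [DNRR15] for that class.

Any mechanism for small universes can be used for the second term. The mechanism of Zou [Zou26] gives an explicit bound.

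**Corollary 1.3.** *There is an absolute constant $C$ and an $\varepsilon$-DP mechanism that answers all of $Q$ with error $\alpha n$, with probability at least $1-\beta$, whenever*
$$n\ \ge\ C\left(\frac{\hat d\,\log(|\mathcal U|/\beta)}{\varepsilon\alpha}+\frac{d^2d^*\log^2\!\big(2dd^*/(\alpha\beta)\big)}{\varepsilon\alpha^2}\right).$$
*Its expected running time is $\mathrm{poly}(n,|\mathcal U|,|Q|,\log(1/\beta))$.*

*Related work: general query classes.* For constant $\beta$, Blum, Ligett and Roth [BLR08] showed that $\tilde O(d\log|\mathcal U|/(\varepsilon\alpha^3))$ items suffice. Fitzsimons [Fit26] recently obtained $O(\log|\mathcal U|\log|Q|/(\varepsilon\alpha^2))$, and Zou [Zou26] achieved this in time polynomial in $n$, $|\mathcal U|$ and $|Q|$. For worst-case classes in high dimension, the product of $\log|\mathcal U|$ and $1/\alpha^2$ is unavoidable [Har11]. Corollary 1.3 removes it for all classes of bounded VC dimension.

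*Related work: the small-universe term.* The quantity $\mathrm{Err}_m$ depends on the class, and we do not try to determine it here. For intervals, [DNRR15] asked whether their $\log^2 n$ term is necessary. Bairaktari, Dahl and Larsen [BDL26] and Harrison and Leeman [HL26] have shown that it is.

### 1.2 Efficient Release of Semialgebraic Queries

When $\mathcal U$ is a fine grid, time polynomial in $|\mathcal U|$ is too slow. For geometric queries we can work with the universe implicitly.

Fix positive integers $c,r,s,a$ and let $\mathcal U=\{1,\dots,D\}^c$. A *semialgebraic query* is a Boolean combination of $s$ inequalities $P(u)\ge0$. Each $P$ is a polynomial of degree at most $r$, with integer coefficients of absolute value at most $D^a$. Halfspaces, balls, simplices, ellipsoids and rotated rectangles are all of this form.

**Theorem 1.4 (DP Semialgebraic Ranges).** *There is an $\varepsilon$-DP mechanism whose synopsis, with probability at least $1-\beta$, answers all semialgebraic queries with error*
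$$O\!\left(\frac{\log(D/\beta)}{\varepsilon}+\sqrt{\frac n\varepsilon}\,\log\frac n\beta\right).$$
*Building the synopsis, and answering a query from it, take expected time $\mathrm{poly}(n,\log D,1/\beta)$. The constants and the polynomial depend only on $c,r,s,a$.*

The dependence on $D$ is optimal. The second term is again the error of [Zou26] on an explicit universe of size $\mathrm{poly}(n/\beta)$, and a better mechanism for that universe can be substituted.

*Related work: geometric ranges.* The efficient halfspace mechanism of [BLR08] requires a margin. Huang and Yi [HY21] allow points near the boundary of a range to be miscounted. Muthukrishnan and Nikolov [MN12] determine the average squared error of halfspace counting under approximate privacy, with the possible locations given as a public list. In Theorem 1.4 the locations are private, the boundaries are exact, and the guarantee covers every query.

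### 1.3 Differentially Private Partitions for General Queries

A general query may split many cells, so it is not enough for each cell to hold few items. We require instead that every query be close to a union of cells.

**Definition 1.5.** *A* partition for $Q$ *is specified by a subclass $\tilde Q\subseteq Q$ and a map $q\mapsto\tilde q$ from $Q$ to $\tilde Q$. Two points lie in the same* cell *if they belong to the same members of $\tilde Q$. The* weight *of the partition on a database $x$ is $\max_{q\in Q}x(q\triangle\tilde q)$, where $\triangle$ denotes symmetric difference.*

For threshold queries the cells are segments, and the mechanism of [DNRR15] gives weight $O(\log(|\mathcal U|/\beta)/\varepsilon)$. We obtain the same weight for every class of bounded VC dimension.

**Theorem 1.6 (DP Partitions).** *There is an absolute constant $C$ such that, whenever*
$$n\ \ge\ \frac{C\,\hat d\,\log(|\mathcal U|/\beta)}{\varepsilon\alpha},$$
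*an $\varepsilon$-DP mechanism outputs a partition for $Q$ with $|\tilde Q|\le(2dd^*/(\alpha\beta))^{O(d)}$ and at most $(2dd^*/(\alpha\beta))^{O(dd^*)}$ cells. With probability at least $1-\beta$, its weight is at most $\alpha n$. The expected running time is $\mathrm{poly}(n,|\mathcal U|,|Q|,\log(1/\beta))$.*

The mechanism maintains a public measure on $\mathcal U$, which starts at $1/|\mathcal U|$ on each point. It looks for a set that has measure at most $2^{-b}$ and yet holds many items, and multiplies the measure of that set by $2^b$. Each item in the set is charged a privacy loss proportional to $b/\log|\mathcal U|$. No point ever has measure above 1, so an item's total charge is bounded however many steps are taken.

At resolution $2^{-b}$, a VC class offers only $2^{O(db)}$ sets to choose from. Thus the difficulty of the choice and the charge allowed for it both grow linearly in $b$. They cancel, and we can detect sets holding about $d\log|\mathcal U|/\varepsilon$ items at every resolution.

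For geometric queries one resolution suffices. In general we must cover $q\triangle\tilde q$ by a chain of sets with parameters $b,2b,4b,\dots$, and using the whole chain at once would lose a factor $\log\log|\mathcal U|$. We use only its finest few links. This shrinks the logarithm of the universe size by a constant factor. We then restart on the smaller universe, and the costs of the stages form a geometric series.

*Related work: techniques.* Reweighting is the basis of private multiplicative weights [HR10] and of hitting-set algorithms for VC classes [BG95]. Chaining for VC classes goes back to Dudley [Dud78]. Our privacy proof combines the per-item accounting of Gupta et al. [GLM⁺10] with an idea of Ghazi et al. [GKK⁺24], that subsampling turns a one-sided privacy bound into pure differential privacy.

The closest use of subclasses like $\tilde Q$ is by Bassily et al. [BCM⁺20], following [ABM19]. They build one from *public* samples and then answer queries on its cells. Theorem 1.6 builds it from the private data alone.

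## 2 Differentially Private Partition

We use two facts about VC classes.

- **Sauer's lemma**, applied to $Q$ and to its dual: $|Q|\le(|\mathcal U|+1)^d$, and any $M$ queries define at most $(M+1)^{d^*}$ cells.
- **Haussler's packing bound** [Hau95]: if $\mu$ is a probability measure on $\mathcal U$, $0<\gamma\le 1$, and distinct members of $N\subseteq Q$ satisfy $\mu(q\triangle q')>\gamma$, then $|N|\le e(d+1)(2e/\gamma)^d\le(32/\gamma)^d$.

### 2.1 Private Reweighting

*The Mechanism.* Fix a nonempty family $\mathcal S$ of subsets of $\mathcal U$, and positive integers $\kappa,B,\Lambda$ with $\Lambda\ge\log|\mathcal U|$. A *menu* for a measure $w$ on $\mathcal U$ is a finite list of pairs $(S,b)$, with $S\in\mathcal S$ and $b\ge B$ an integer, such that
$$w(S)\le2^{-b}\ \text{ for every pair},\qquad\text{and}\qquad\sum_{(S,b)}2^{-\kappa b}\le1.\tag{1}$$

A *menu rule* assigns a menu to every measure $w$ that has $w(\mathcal U)\le 2^B$ and $w(u)\ge1/|\mathcal U|$ for all $u$. The rule does not see the data. It may be randomized, in which case we fix its coins for the analysis.

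> **Reweight** $(x,\alpha,\beta)$
>
> Set $T\leftarrow(\kappa+1)\Lambda+\lceil\ln(4|\mathcal S|/\beta)\rceil$, $\ R\leftarrow\lceil16\Lambda/(\alpha B)\rceil$, $\ \rho\leftarrow1+1/\Lambda$.
>
> 1. Form a sample $y$ by keeping each row of $x$ independently with probability $p=8T/(\alpha n)$.
> 2. Set $w(u)\leftarrow1/|\mathcal U|$ for all $u\in\mathcal U$.
> 3. Repeat at most $R$ times:
>    - (a) Give each pair $(S,b)$ on the menu for $w$ the mass $\rho^{\,b(y(S)-2T)}$. Give an extra option STOP the mass 1.
>    - (b) Draw one option with probability proportional to its mass.
>    - (c) On STOP, leave the loop. On $(S,b)$, set $w(u)\leftarrow2^bw(u)$ for all $u\in S$.
>
> Output the sequence of draws, the final measure $w$, and its menu.

**Fig. 1.** The DP Reweighting Algorithm

**Theorem 2.1.** *Suppose that $n\ge32T/(\varepsilon\alpha)$ and $2^B\ge4R/\beta$. Then the algorithm of Figure 1 is $\varepsilon$-DP. With probability at least $1-\beta$, every pair $(S,b)$ on the final menu satisfies $x(S)\le\alpha n$.*

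*Proof.* The first hypothesis gives $p\le\varepsilon/4$. By (1), each update adds less than 1 to $w(\mathcal U)$. Hence $w(\mathcal U)\le R+1\le2^B$ throughout, and the menus are defined.

Just after an update by $(S,b)$, every point of $S$ has measure at most 1. Every point starts with measure at least $2^{-\Lambda}$. So every possible sequence of drawn pairs $(S_1,b_1),\dots,(S_h,b_h)$ satisfies
$$\sum_{i:\,u\in S_i}b_i\le\Lambda\qquad\text{for all }u\in\mathcal U.\tag{2}$$
We also use the bounds $2\le\rho^\Lambda\le e$.

*Privacy.* The sequence of draws determines the output. Fix such a sequence, which also fixes the menu of every round. Its probability on the sample $y$ is
$$P_y=\frac{\prod_{i=1}^h\rho^{\,b_i(y(S_i)-2T)}}{\prod_{i=1}^{\min\{h+1,R\}}Z_i(y)},$$
where $Z_i(y)$ is the total mass in round $i$.

Add an item $u$ to $y$. No $Z_i$ decreases, and by (2) the numerator grows by a factor of at most $\rho^\Lambda\le e$. Thus $0\le P_{y+u}\le eP_y$.

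Now let $x,x'$ differ in one row, and condition on the sample $y$ of their $n-1$ common rows. Whatever the value $u$ of the remaining row, the sequence has probability
$$(1-p)P_y+pP_{y+u}\ \in\ \big[(1-p)P_y,\ (1-p+ep)P_y\big].$$
The probabilities under $x$ and $x'$ are therefore within a factor $1+ep/(1-p)\le1+4p\le e^\varepsilon$. Averaging over $y$ proves privacy.

*Accuracy.* We exclude four bad events.

1. *The sample has more than $2pn$ rows.* By the Chernoff bound, this has probability at most $e^{-pn/3}\le e^{-T}\le\beta/4$.
2. *Some $S\in\mathcal S$ has $x(S)>\alpha n$ and $y(S)<4T$.* If $x(S)>\alpha n$, the mean of $y(S)$ exceeds $8T$. The Chernoff and union bounds give probability at most $|\mathcal S|e^{-T}\le\beta/4$.
3. *Some round draws a pair with $y(S)\le T$.* The total mass is at least 1. So in each round this has probability at most $\sum\rho^{-bT}\le\sum2^{-(\kappa+1)b}\le2^{-B}$, by (1).
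4. *Some round draws STOP while its menu has a pair with $y(S)\ge4T$.* Such a pair has mass at least $\rho^{2bT}\ge2^B$. So in each round this has probability at most $2^{-B}$.

The total probability is at most $\beta/2+2R\cdot2^{-B}\le\beta$. Assume that none of the events occurs.

Every drawn pair then has $b_i\,y(S_i)>BT$. Summing (2) over the sampled rows gives
$$\sum_ib_i\,y(S_i)\le2pn\Lambda=16T\Lambda/\alpha\le RBT.$$
Hence fewer than $R$ pairs are drawn, and the loop ends with STOP. Since event 4 does not occur, every set on the final menu has $y(S)<4T$. Since event 2 does not occur, it also has $x(S)\le\alpha n$. ∎

*Remark 2.2 (Online Implementation).* The algorithm can also read the rows one at a time. After each row, run the loop on the current sample until it draws STOP. Make no further draws once $R$ pairs have been drawn in total. The privacy proof is unchanged. There are at most $n+R$ draws, so if $2^B\ge4(n+R)/\beta$, the accuracy guarantee holds for all prefixes of the stream simultaneously. The only other change is that event 2 refers to the first $\lfloor\alpha n\rfloor+1$ rows that lie in $S$.

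### 2.2 Shrinking the Universe Once

We now construct menus for an arbitrary class. Put
$$K=16dd^*,\qquad L=\lceil\log K\rceil+1,$$
so that $dL=O(\hat d)$. One stage takes a universe of at most $2^{KB}$ points to at most $2^{KB/4}$ cells.

**Lemma 2.3.** *There is an absolute constant $C_1$ with the following property. Let $B,\Lambda$ be positive integers such that*
$$\log|\mathcal U|\le\Lambda\le KB,\qquad 2^B\ge\frac{68KL}{\alpha\beta},\qquad\log\frac1\beta\le2\Lambda,\qquad n\ge\frac{C_1dL\Lambda}{\varepsilon\alpha}.$$
*Then an $\varepsilon$-DP mechanism outputs a partition for $Q$ with $|\tilde Q|\le2^{3dB}$ and at most $2^{KB/4}$ cells. With probability at least $1-\beta$, its weight is at most $\alpha n$.*

*Proof.* We define a menu rule, run Reweight with it, and read the partition off the final menu.

*The menu.* Let $w$ satisfy $w(\mathcal U)\le2^B$ and $w(u)\ge1/|\mathcal U|$ for all $u$. For $0\le i\le L$, put $b_i=2^iB$. Greedily choose a maximal subclass $N_i\subseteq Q$ whose distinct members satisfy $w(q\triangle q')>2^{-b_i}$.

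Apply Haussler's bound to $w/w(\mathcal U)$ with $\gamma=2^{-2b_i}$. Since $b_i\ge B\ge5$, it gives
$$|N_i|\le2^{5d+2db_i}\le2^{3db_i}.\tag{3}$$
Distinct queries differ on a set of measure at least $2^{-\Lambda}$, and $b_L\ge2KB>\Lambda$. Hence $N_L=Q$.

For $i<L$ and $q\in N_{i+1}$, the maximality of $N_i$ provides a *parent* $\pi_i(q)\in N_i$ with $w(q\triangle\pi_i(q))\le2^{-b_i}$. The menu consists of the pairs
$$\big(q\triangle\pi_i(q),\ b_i\big),\qquad 0\le i<L,\quad q\in N_{i+1}.$$
By (3), at most $2^{6db_i}$ pairs have index $i$. Since $\sum_i2^{6db_i-7db_i}\le1$, condition (1) holds with $\kappa=7d$. All the sets lie in $\mathcal S=\{q\triangle q':q,q'\in Q\}$.

*Running the algorithm.* Run Reweight with accuracy parameter $\alpha/L$. Sauer's lemma gives $\ln|\mathcal S|=O(d\Lambda)$, so $T=O(d\Lambda)$. Also $R=\lceil16\Lambda L/(\alpha B)\rceil\le17KL/\alpha$. For large enough $C_1$, both hypotheses of Theorem 2.1 hold.

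*The partition.* Take the subclasses and parent maps of the final measure, and set
$$\tilde Q=N_0,\qquad\tilde q=\pi_0\circ\pi_1\circ\dots\circ\pi_{L-1}(q).$$
This is post-processing, so it is $\varepsilon$-DP. The set $q\triangle\tilde q$ is contained in the union of $L$ sets on the final menu, one for each step from $q$ to $\tilde q$. With probability at least $1-\beta$, every set on that menu holds at most $\alpha n/L$ items, and then the weight is at most $\alpha n$.

Finally, (3) bounds $|\tilde Q|$, and the number of cells is at most $(2^{3dB}+1)^{d^*}\le2^{4dd^*B}=2^{KB/4}$. ∎

### 2.3 Iterating the Reduction

*Proof (of Theorem 1.6).* Set
$$\ell=\lceil\log(|\mathcal U|/\beta)\rceil,\qquad B_j=4^j\left\lceil\log\frac{544KL}{\alpha\beta}\right\rceil,\qquad\Lambda_j=\min\{\ell,KB_j\}.$$
Let $J$ be the least $j\ge0$ with $KB_j\ge\ell$. Then $J\le\ell$ and $\Lambda_J=\ell$. By the minimality of $J$,
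$$\Lambda_j\le4^{\,j-J+1}\ell\qquad\text{for }0\le j\le J.\tag{4}$$

We run stages $j=J,J-1,\dots,0$. Stage $j$ applies Lemma 2.3, with fresh coins, using $B_j$, $\Lambda_j$ and
$$\varepsilon_j=2^{\,j-J-1}\varepsilon,\qquad\alpha_j=\tfrac14\big(2^{\,j-J}+2^{-j}\big)\alpha,\qquad\beta_j=2^{-j-1}\beta.$$
These sum to at most $\varepsilon$, $\alpha$ and $\beta$ respectively. The first term of $\alpha_j$ pays for the early stages, where the universe is large. The second keeps the final size independent of $|\mathcal U|$.

After each stage, we replace the class by the subclass just produced, the universe by the set of cells, and each row by its cell. This does not increase the VC dimension or the dual VC dimension. It maps adjacent databases to adjacent or equal ones. It also preserves $x(q\triangle q')$ for all surviving queries $q,q'$.

We check the four hypotheses of Lemma 2.3 at stage $j$.

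1. At stage $J$, we have $\log|\mathcal U|\le\Lambda_J$. For $j<J$, the preceding stage leaves at most $\min\{|\mathcal U|,2^{KB_{j+1}/4}\}\le2^{\Lambda_j}$ cells, whatever its coins. Also $\Lambda_j\le KB_j$ by definition.
2. We have $B_j\ge B_0+2j$ and $\alpha_j\beta_j\ge4^{-j}\alpha\beta/8$. Hence $2^{B_j}\ge68KL/(\alpha_j\beta_j)$.
3. The quantity $\log(1/\beta_j)$ is at most $B_j$, by item 2. It is also at most $\ell+J\le2\ell$. So it is at most $2\Lambda_j$.
4. We have $\varepsilon_j\alpha_j\ge4^{\,j-J}\varepsilon\alpha/8$. By (4), $\Lambda_j/(\varepsilon_j\alpha_j)\le32\ell/(\varepsilon\alpha)$. So $n\ge32C_1dL\ell/(\varepsilon\alpha)$ suffices for every stage, and this is the hypothesis of the theorem for a suitable $C$.

We output the last subclass, viewed as a subclass of $Q$, together with the composition of the maps. By adaptive composition, the mechanism is $\varepsilon$-DP. With probability at least $1-\beta$ every stage succeeds. In that case the triangle inequality for $x(\cdot\triangle\cdot)$ bounds the weight by $\sum_j\alpha_jn\le\alpha n$.

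The last stage leaves at most $2^{3dB_0}$ queries and $2^{KB_0/4}$ cells, as claimed. The numbers of stages, rounds and menu entries are polynomial in the stated parameters. All masses are rationals of polynomial length, so the draws take expected polynomial time. ∎

## 3 From Partitions to Query Release

We now derive the release mechanisms and show that their dependence on the universe is optimal. The explicit bounds use the following result, and their running times are in its model of computation.

**Theorem 3.1 ([Zou26, Theorem 2]).** *For $M$ counting queries on a universe of size $m\ge2$, there is an $\varepsilon$-DP mechanism that runs in time $\mathrm{poly}(n,m,M)$ and, with probability at least $1-\beta$, answers all the queries with error $O\big(\sqrt{n\log(2m/\beta)\log(2M)/\varepsilon}\big)$.*

### 3.1 Classes of Bounded VC Dimension

*Proof (of the upper bound in Theorem 1.2).* Let $t=C'\hat d\log(|\mathcal U|/\beta)/\varepsilon$ for a large constant $C'$. If $t\ge n$, answer 0 to every query. Otherwise, apply Theorem 1.6 with parameters $\varepsilon/2$, $\beta/2$ and $\alpha=t/n\ge1/n$. This gives a partition with at most $m$ cells.

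Choose one point from each cell without looking at the data, and call the set of these points $V$. Move each row to the chosen point of its cell, obtaining $x'\in V^n$. Run an optimal mechanism for the restriction of $Q$ to $V$ on $x'$, with parameters $\varepsilon/2$ and $\beta/2$. To answer $q$, return the answer to $\tilde q$.

Given the partition, each row of $x'$ depends only on the corresponding row of $x$. So the two steps compose to an $\varepsilon$-DP mechanism.

Since $\tilde q$ is a union of cells, $x'(\tilde q)=x(\tilde q)$. If the partition succeeds, then $|x(q)-x(\tilde q)|\le x(q\triangle\tilde q)\le t$. With probability at least $1-\beta$, the total error is therefore at most $t+\mathrm{Err}_m(Q,\varepsilon/2,\beta/2)$. ∎

*Proof (of Corollary 1.3).* Apply Theorem 1.6 with parameters $\varepsilon/2$, $\alpha/2$ and $\beta/2$. Then answer the queries of $\tilde Q$ on the cells using Theorem 3.1, with parameters $\varepsilon/2$ and $\beta/2$.

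Put $g=\log(2dd^*/(\alpha\beta))$. There are $2^{O(dg)}$ queries and $2^{O(dd^*g)}$ cells. The second step thus has error $O\big(\sqrt{nd^2d^*g^2/\varepsilon}\big)$, which is at most $\alpha n/2$ by the assumption on $n$. There are never more than $|Q|$ queries or $|\mathcal U|$ cells, which gives the running time. ∎

### 3.2 Semialgebraic Queries

*Halfspaces.* Fix $k$, let $M\ge 2$, and let $G=\{-M,\dots,M\}^k$. For $\theta\in G$, let $q_\theta=\{u\in G:\langle\theta,u\rangle\ge0\}$. We cut the space of parameters $\theta$ into simplices, so that queries in the same simplex nearly agree on the data. Constants in the next lemma depend on $k$.

**Lemma 3.2.** *Let $t=C_k\log(M/\beta)/\varepsilon$ for a large enough $C_k$, and suppose that $t<n$. There is an $\varepsilon$-DP mechanism on $G^n$, with expected running time $\mathrm{poly}(n,\log M,1/\beta)$, that outputs $(n/\beta)^{O(1)}$ simplices covering $[-M,M]^k$. With probability at least $1-\beta$, all integer points $\theta,\theta'$ that share a simplex satisfy $x(q_\theta\triangle q_{\theta'})\le t$.*

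*Proof.* Put $f(\theta,u)=\langle\theta,u\rangle+\frac12$. For $\theta,u\in G$ this is nonzero, and it is positive exactly when $u\in q_\theta$. For a closed simplex $\sigma$, define
$$S_\sigma=\{u\in G:\ f(v,u)>0>f(v',u)\text{ for some vertices }v,v'\text{ of }\sigma\}.$$
Since $f$ is affine in $\theta$,
$$q_\theta\triangle q_{\theta'}\subseteq S_\sigma\qquad\text{for all }\theta,\theta'\in\sigma\cap G.\tag{5}$$
We run Reweight once, on the universe $G$, with $\alpha=t/n$, $\Lambda=\lceil\log|G|\rceil$ and $B=\lceil\log(8n/\beta)\rceil$.

*The menu.* We use the random-sampling construction of cuttings [Cla87]. Each $S_\sigma$ is a fixed Boolean combination of $2(k+1)$ halfspaces, so these sets form a class of VC dimension $O(1)$. Draw a set $N$ of $O(B4^B)$ independent points from $w/w(G)$. By the net theorem of Haussler and Welzl [HW87], with probability at least $1/2$ it meets every $S_\sigma$ that has $w(S_\sigma)>4^{-B}w(G)$.

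The hyperplanes $\{\theta:f(\theta,u)=0\}$, for $u\in N$, cut the cube $[-M,M]^k$ into polytopes. Their bottom-vertex triangulation has $O(|N|^k)$ simplices and introduces no new vertices [Mat02, Chapter 6]. Every simplex $\sigma$ in it has $S_\sigma\cap N=\emptyset$. Since $w(G)\le 2^B$, with probability at least $1/2$ all of them satisfy $w(S_\sigma)\le2^{-B}$.

We test this condition and resample until it holds. The menu then lists $(S_\sigma,B)$ for each simplex. It has $2^{O(B)}$ entries, so (1) holds with $\kappa=O(1)$.

*Privacy and accuracy.* Every vertex used is the intersection of $k$ hyperplanes from a fixed list of at most $|G|+2k$. So we may take $|\mathcal S|\le(|G|+2k)^{k(k+1)}$, which gives $T=O(\log(M/\beta))$.

For large $C_k$ we have $t\ge32T/\varepsilon$ and $t\ge16\Lambda$. The latter gives $R\le n$, so Theorem 2.1 applies. We output the simplices of the final menu, and (5) gives the accuracy claim.

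*Running time.* We store $w$ as the list of at most $n$ simplices drawn so far. Their vertices are rational points of $O(\log M)$ bits. The value $w(u)$ depends only on the signs of $f(v,u)$, as $v$ ranges over those vertices. Membership in a further set $S_\sigma$ depends on $k+1$ more signs.

These $O(n)$ hyperplanes in $u$-space form an arrangement with $O(n^k)$ faces. Barvinok's algorithm [Bar94] counts the integer points of a rational polytope of fixed dimension in polynomial time. Applying it to the faces gives $w(G)$ and $w(S_\sigma)$ exactly. In the same way we can compute the measure of any box, and so sample from $w/w(G)$ by repeated bisection. Each menu therefore takes expected polynomial time. It has polynomially many entries, so the draw from it is also efficient. ∎

By Remark 2.2, these simplices can also be maintained under continual observation of the $n$ rows, with the same bound $t$.

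*Polynomial Inequalities.* The general case follows by linearization.

**Theorem 3.3 (Theorem 1.4, Restated).** *Semialgebraic queries on $\{1,\dots,D\}^c$ can be released with $\varepsilon$-DP in expected time $\mathrm{poly}(n,\log D,1/\beta)$. With probability at least $1-\beta$, the error is $O\big(\log(D/\beta)/\varepsilon+\sqrt{n/\varepsilon}\,\log(n/\beta)\big)$.*

*Proof.* Let $k=\binom{c+r}{r}$ and $M=D^{\max\{a,r\}}$. Map each row to the vector of its monomials of degree at most $r$, which lies in $G$. An inequality $P(u)\ge0$ becomes the query $q_\theta$, where $\theta\in G$ lists the coefficients of $P$.

Let $t=O(\log(D/\beta)/\varepsilon)$ be the bound of Lemma 3.2 for parameters $\varepsilon/2$ and $\beta/2$. If $t\ge n$, answer 0 to every query. Otherwise, run the mechanism of that lemma. In each output simplex $\sigma$ that contains an integer point, find one such point $\theta_\sigma$, again by counting and bisection.

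The halfspaces $\langle\theta_\sigma,\cdot\rangle\ge0$ define $(n/\beta)^{O(1)}$ cells in $\mathbb R^k$, and these can be listed in polynomial time. There are $(n/\beta)^{O(1)}$ Boolean combinations of $s$ of the halfspaces, and each is a union of cells. Release all their counts using Theorem 3.1, with the cells as the universe and with parameters $\varepsilon/2$ and $\beta/2$. This step has error $O(\sqrt{n/\varepsilon}\,\log(n/\beta))$. Privacy follows by composition.

To answer a query, locate each of its $s$ coefficient vectors in a simplex $\sigma$ and replace it by $\theta_\sigma$. Return the released count of the resulting query. The replacements change the true count by at most $st$ in total. ∎

### 3.3 Optimality

The lower bounds use the standard packing argument [HT10].

**Proposition 3.4.**

1. *Suppose that $Q$ separates $\mathcal U$, and let $t<n$ be a nonnegative integer. If an $\varepsilon$-DP mechanism outputs partitions with at most $m$ cells, and on every database has weight at most $t$ with probability at least $1/2$, then $t+1\ge\ln(|\mathcal U|/(2m))/\varepsilon$.*
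2. *If $Q$ separates $\mathcal U$ and $|\mathcal U|\ge9$, then $\mathrm{Err}(Q,\varepsilon,\beta)=\Omega(\min\{n,\log|\mathcal U|/\varepsilon\})$.*
3. *Let $Q$ consist of all subsets of size at most $d$, so that it has VC dimension $d$. If $|\mathcal U|\ge256d$ and $n\ge d$, then $\mathrm{Err}(Q,\varepsilon,\beta)=\Omega(\min\{n,\,d\log(|\mathcal U|/d)/\varepsilon\})$.*

*Proof.* Fix $u_0\in\mathcal U$, and let $x_0$ consist of $n$ copies of $u_0$. Suppose that a database differs from $x_0$ in at most $h$ rows. By group privacy, an event of probability at least $1/2$ on that database has probability at least $e^{-\varepsilon h}/2$ on $x_0$.

For the first two parts, let $x_u$ consist of $h$ copies of $u$ and $n-h$ copies of $u_0$.

*Part 1.* Take $h=t+1$. If a partition has weight at most $t$ on $x_u$, then $q$ and $\tilde q$ agree at $u$ for every $q$. Two points with this property in the same cell would lie in the same queries. So each partition has weight at most $t$ on at most $m$ of the databases $x_u$. Summing over $u$ on input $x_0$ gives $|\mathcal U|e^{-\varepsilon h}/2\le m$.

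*Part 2.* Take $h=\min\{n,\lfloor\ln(|\mathcal U|/3)/\varepsilon\rfloor\}\ge1$. Any two of the databases $x_u$ differ by $h$ on some query. If the error were below $h/2$, their sets of accurate outputs would be disjoint. On input $x_0$, these sets would have total probability at least $|\mathcal U|e^{-\varepsilon h}/2>1$, a contradiction.

*Part 3.* Put $z=(|\mathcal U|-1)/(4d)>e^4$. A random $d$-subset of $\mathcal U\setminus\{u_0\}$ meets a fixed one in more than $d/2$ points with probability at most $2^d(d/(|\mathcal U|-1))^{d/2}=z^{-d/2}$. Greedy selection therefore gives at least $z^{d/2}$ such sets with pairwise intersections of size at most $d/2$.

For each selected set, form a database with $j=\min\{\lfloor n/d\rfloor,\lfloor\ln z/(4\varepsilon)\rfloor\}\ge1$ copies of each of its points, and fill the other rows with $u_0$. Any two of these databases differ by at least $dj/2$ on some query. Since $z^{d/2}e^{-\varepsilon dj}/2\ge z^{d/4}/2>1$, the argument of Part 2 shows that the error is at least $dj/4$. ∎

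Part 1 shows that, for fixed $d$ and $\beta$, the requirement on $n$ in Theorem 1.6 has the optimal order for every separating class as $|\mathcal U|$ grows. Part 2, together with the immediate bound $\mathrm{Err}\ge\mathrm{Err}_m$, completes the proof of Theorem 1.2.

For the class in Part 3, a Laplace histogram gives $\mathrm{Err}_m=O(d\log(m/\beta)/\varepsilon)$. Take $n=\lceil d\log|\mathcal U|/\varepsilon\rceil$ and let $|\mathcal U|$ grow. Then $\log m=o(\log|\mathcal U|)$, so the additive term in Theorem 1.2 must be $\Omega(d\log|\mathcal U|/\varepsilon)$. We do not know whether the remaining factor $\log(2dd^*)$ is necessary.
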